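\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumptionx}{Assumption}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FE}{\mathrm{FE}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\done}{\hfill$\square$\medskip}
\allowdisplaybreaks

\begin{document}

\title{How Many Horizons Do Two-Way Fixed Effects Regressions Need?\\ Sharp Bounds under Partial Common Trends}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ishimaru (2021) bases the causal interpretation of two-way fixed effects (TWFE) regressions on one common trends assumption for each of the $T-1$ horizons in a panel. This paper determines the cost of keeping only $m$ of them, in balanced panels with static treatment effects. Suppose the horizons are chosen from the distribution of treatment paths, $T$ is odd, and $m$ is even. Then the minimax squared bias of TWFE, as a fraction of its no-assumption bound, is exactly $(T-1-m)/\{(m+1)(T-1)\}$. With constant effects and i.i.d.\ normal errors, an estimator that uses only these horizons has at most $1+1/m$ times the asymptotic variance of TWFE, however long the panel. Other ways of choosing horizons do much worse. The best list fixed in advance has worst-case relative efficiency of order $T^{-2/m}$, and the $m$ shortest horizons have worst-case relative efficiency asymptotic to $(\pi m/T)^2$ as $m/T\to0$.
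\end{abstract}

\section{Introduction}

A two-way fixed effects (TWFE) regression compares every period of a panel with every other. \citet{ishimaru} draws out what this means for identification. The TWFE coefficient pools first-difference (FD) regressions at the horizons $k=1,\ldots,T-1$, and each horizon brings its own common trends assumption,
\begin{equation}
E\left[\Delta_kY_{it}(d^0)\mid\Delta_kD_{it}\right]=E\left[\Delta_kY_{it}(d^0)\right].\label{eq:intro}
\end{equation}
Here $D_{it}$ is the treatment, $Y_{it}(d^0)$ is the potential outcome at a baseline treatment level, and $\Delta_kx_t=x_{t+k}-x_t$. Because \eqref{eq:intro} conditions only on the concurrent treatment change, it can hold at one horizon and fail at another. Ishimaru's interpretation of TWFE as a weighted average of treatment effects imposes it at all of them. A study of 41 annual observations per state therefore has 40 assumptions to defend.

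This paper asks how far that list can be shortened in a balanced panel with static effects. Two costs are relevant. A researcher who keeps TWFE risks bias from the horizons that were dropped. A researcher who switches to an estimator based on the retained horizons loses precision. One number governs both costs: the largest within correlation $b$ between treatment and baseline outcome that the retained assumptions permit. The worst-case bias of TWFE is $b$ times its no-assumption bound. With constant effects and i.i.d.\ normal errors, the best attainable efficiency relative to TWFE is $1-b^2$.

The main result is an exact minimax value. Call the distribution of treatment paths the \emph{design}. For odd $T$ and even $m$,
\begin{equation}
\max_{\text{designs}}\ \min_{m\text{ horizons}}\ b^2=\frac{T-1-m}{(m+1)(T-1)}.\label{eq:main}
\end{equation}
For even $T$ and even $m$, the value lies between this expression and $1/(m+1)$. In one sense Ishimaru's condition cannot be improved, since dropping any single horizon permits some bias. Yet the number of horizons needed for a given accuracy does not grow with the length of the panel. In every design, ten suitable horizons give $b<0.302$ and a variance cost of at most 10 percent.

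The horizons must be chosen with care, and two further bounds show how much is lost otherwise. If one list of $m$ horizons has to serve all designs, the best worst-case efficiency is $T^{-2/m}$ up to absolute constants. Any fixed accuracy then takes on the order of $\log T$ horizons. If only horizons up to $K$ are used, the worst-case efficiency is asymptotic to $(\pi K/T)^2$ as $K/T\to0$. The example behind this last bound has nondecreasing treatment paths and, under constant effects, passes Ishimaru's lead and lag diagnostics at every horizon up to $K$. Its TWFE bias is nevertheless at least $\cos(\pi/\lfloor T/K\rfloor)$ times the no-assumption bound.

Section \ref{sec:num} gives a purely numerical form of \eqref{eq:main}. Section \ref{sec:ct} links bias to efficiency, and Section \ref{sec:bounds} states the three bounds. Section \ref{sec:ill} illustrates them. All proofs are in Appendix \ref{sec:proofs}.

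This paper builds most directly on \citet{ishimaru}, who writes the bias of TWFE as a sum over horizons but does not bound it when some of the terms vanish. The comparison of difference estimators of several lengths goes back to \citet{gh}. \citet{acl} and \citet{huber} also study assumptions placed on treatment changes. For binary, absorbing treatments, \citet{csx} derive efficiency bounds under two versions of parallel trends, and \citet{igarashi} selects the length of the pre-treatment window. \citet{rr} bound bias by restricting the size of violations. To my knowledge, no earlier work optimizes over the horizons at which common trends is imposed while allowing arbitrary treatment paths.

Several ingredients are classical. The efficiency implied by \eqref{eq:main} is the efficiency factor of a balanced incomplete block design \citep{yates}. The factor $1+1/m$ is familiar from experiments with $m$ baseline rounds \citep{mckenzie}, and \citet{blom} shows that a few pairs can nearly reproduce a U-statistic of i.i.d.\ data. The contribution of \eqref{eq:main} is that no design is worse than these benchmarks, whatever its serial dependence. The results for fixed lists and short horizons draw on spectral graph theory \citep{ar,fmt,bdsx}, and Section \ref{sec:bounds} describes what is borrowed.

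\section{Numerical Properties}\label{sec:num}

Consider a balanced panel with $T\ge3$ periods and a scalar treatment. I omit the unit index and write $D$ and $Y$ for a unit's treatment and outcome paths in $\mathbb{R}^T$. Covariates are deferred to the remarks in Section \ref{sec:bounds}. In this section, $E$ is the average over the $N$ units in the sample. Write $|x|$ for the Euclidean norm and $\|X\|=(E|X|^2)^{1/2}$. With $M=I-\one\one'/T$, define
\[
R=M(D-E[D]),\qquad\sigma_D=\|R\|,\qquad\beta_{\FE}=E[R'Y]/\sigma_D^2.
\]
Thus $R$ is the two-way demeaned treatment and $\beta_{\FE}$ is the TWFE coefficient. I assume $\sigma_D>0$ throughout. Let $\sigma_\varepsilon=\|\varepsilon\|$, where $\varepsilon=M(Y-E[Y])-\beta_{\FE}R$ is the TWFE residual.

Let $e_t$ be the $t$th unit vector, $a_{kt}=e_{t+k}-e_t$, and $L_k=\sum_{t=1}^{T-k}a_{kt}a_{kt}'$. For a set of horizons $S\subseteq\{1,\ldots,T-1\}$, pool the regressions of $\Delta_kY_t$ on $\Delta_kD_t$ over $k\in S$, with an intercept for each $(k,t)$. The slope is
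\[
\beta_S=\frac{E[R'L_SY]}{E[R'L_SR]},\qquad L_S=\sum_{k\in S}L_k.
\]
When $S$ contains every horizon, $L_S=TM$ and $\beta_S=\beta_{\FE}$. This is the equivalence on which \citet{ishimaru} builds. The following theorem shows how closely $m$ horizons can reproduce it.

\begin{theorem}\label{thm:num}
Let $T$ be odd and let $m$ be even, with $2\le m\le T-1$. For any treatment data there is a set $S$ of $m$ horizons such that $\beta_S$ is well defined and, for all outcome data,
\begin{equation}
|\beta_S-\beta_{\FE}|\le\sqrt{\frac{T-1-m}{mT}}\;\frac{\sigma_\varepsilon}{\sigma_D}.\label{eq:num}
\end{equation}
The constant cannot be reduced.
\end{theorem}

The set $S$ depends on the treatments alone, so the same set serves every outcome. It consists of $m/2$ pairs $\{k,T-k\}$. Pairing a short horizon with a long one arranges the periods in a circle, so that each period enters exactly $m$ comparisons.

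\section{Common Trends at Selected Horizons}\label{sec:ct}

\subsection{Setup and Assumptions}

From here on, units are i.i.d., all variables have finite second moments, and $E$ is the population mean. Statements about estimators refer to $N\to\infty$ with $T$ fixed. A design $P$ is a distribution of $D$ with $\sigma_D>0$.

\renewcommand{\theassumptionx}{PO}
\begin{assumptionx}\label{a:PO}\textup{(Static Potential Outcomes)}
The outcome is $Y_t=Y_t(D_t)$. For a fixed baseline level $d^0$, write $U_t=Y_t(d^0)$.
\end{assumptionx}

\renewcommand{\theassumptionx}{CT--S}
\begin{assumptionx}\label{a:CT}\textup{(Common Trends on $S$)}
$E[\Delta_kU_t\mid\Delta_kD_t]=E[\Delta_kU_t]$ for all $k\in S$ and $t\le T-k$.
\end{assumptionx}

Assumption \ref{a:PO} is maintained throughout and allows arbitrary heterogeneity in effects. The target is $\theta=E[R'(Y-U)]/\sigma_D^2$, the weighted average of per-unit treatment effects in Theorem 3 of \citet{ishimaru}. Its weights can be negative, a separate issue that I do not address. The bias of TWFE is
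\[
\beta_{\FE}-\theta=E[R'U]/\sigma_D^2.
\]
Let $\sigma_U=\|M(U-E[U])\|$. With no common trends assumption, the sharp bound on the absolute bias is $\sigma_U/\sigma_D$. Define
\[
b(P,S)=\sup\frac{|\beta_{\FE}-\theta|}{\sigma_U/\sigma_D}=\sup\frac{|E[R'U]|}{\sigma_D\,\sigma_U},
\]
where the supremum is over all distributions of $(D,U)$ with $D\sim P$ and $\sigma_U>0$ that satisfy Assumption \ref{a:CT}. Enlarging $S$ cannot increase $b(P,S)$.

\subsection{Bias and Efficiency}

For comparisons of precision only, I use the constant effects model $Y=\tau D+U$. Variances are evaluated at the \emph{textbook benchmark} $U_t=\alpha+\mu_t+\sigma Z_t$, where the $\mu_t$ are constants, $\sigma>0$, and $Z\sim N(0,I)$ is independent of $(D,\alpha)$. There, TWFE has asymptotic variance $V_{\FE}=\sigma^2/\sigma_D^2$.

Let $\cH_S$ be the closed linear span, under $\|\cdot\|$, of the random vectors $a_{kt}h(\Delta_kD_t)$, where $k\in S$ and $h(\Delta_kD_t)$ has mean zero and finite variance. These are all the instruments, linear or not, that Assumption \ref{a:CT} supplies.

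\begin{theorem}\label{thm:dual}
Fix $P$ and $S$, and let $b=b(P,S)$.
\begin{enumerate}
\item[(a)] $b=\min_{Q\in\cH_S}\|R-Q\|/\|R\|$, and the supremum defining $b$ is attained.
\item[(b)] Consider the constant effects model under Assumption \ref{a:CT}, at the textbook benchmark. If $b<1$, every regular estimator of $\tau$ has asymptotic variance at least $V_{\FE}/(1-b^2)$, and instrumental variables estimators with instruments in $\cH_S$ come arbitrarily close to this bound. If $b=1$, then $\tau$ is not identified.
\end{enumerate}
\end{theorem}

The variation in treatment that the retained assumptions do not cover is both what a confounder can exploit and what a valid estimator must discard. This is a standard projection argument, in the spirit of \citet{chamberlain} and \citet{ags}. Its role here is to make every bound on $b$ a statement about both bias and efficiency.

\section{Sharp Bounds}\label{sec:bounds}

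\subsection{Horizons Chosen from the Design}

The design is observable, so it can guide the choice of assumptions to defend. Define
\[
v(T,m)=\frac{T-1-m}{(m+1)(T-1)}.
\]

\begin{theorem}\label{thm:exact}
Let $1\le m\le T-1$.
\begin{enumerate}
\item[(a)] If $D=\xi e_T$ with $\xi$ a nondegenerate binary variable, then $b(P,S)^2=v(T,m)$ for every set $S$ of $m$ horizons.
\item[(b)] If $T$ is odd and $m$ is even, then
\[
\max_P\min_{|S|=m}b(P,S)^2=v(T,m).
\]
Moreover, every design has a set $S$ of $m$ horizons for which $b(P,S)^2\le v(T,m)$ and the pooled FD estimator has asymptotic variance at most $(1+1/m)(1-1/T)V_{\FE}$ at the textbook benchmark.
\item[(c)] If $T$ and $m$ are both even, then $v(T,m)\le\sup_P\min_{|S|=m}b(P,S)^2\le1/(m+1)$.
\end{enumerate}
\end{theorem}

Part (a) shows that no proper subset of horizons removes the bias in all designs. Part (b) shows that this two-group design, with treatment in the last period only, is the least favorable of all. No dosing pattern or serial dependence in the treatment makes the problem harder. By Theorem \ref{thm:dual}, no regular estimator improves on the factor $(1+1/m)(1-1/T)$ in the design of part (a). Unweighted pooling therefore attains the minimax variance ratio.

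The two ends of the interval in part (c) differ by less than $1/(T-1)$. For odd $m\ge3$, monotonicity in $S$ places the minimax value between $v(T,m)$ and $1/m$. I do not determine the exact value for these parities.

\subsection{Horizons Fixed in Advance}

A reporting convention would name its horizons without reference to the design. The guarantee offered by such a list is $\overline b(S)=\sup_Pb(P,S)$.

\begin{theorem}\label{thm:fixed}
For all $1\le m\le T-1$,
\[
\frac{1}{2050}\,T^{-2/m}\le\max_{|S|=m}\left\{1-\overline b(S)^2\right\}\le20000\,T^{-2/m}.
\]
For $\epsilon\in(0,1)$, the smallest set with $\overline b(S)\le\epsilon$ has at least $c_\epsilon\log T$ and at most $4\epsilon^{-2}\log(2T)+2$ elements, where $c_\epsilon>0$ depends only on $\epsilon$.
\end{theorem}

Any list of $o(\log T)$ horizons thus leaves room for almost the full no-assumption bias. The constants are not optimized, so the theorem is informative about rates only.

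The sufficiency of $O(\log T)$ horizons is the argument of \citet{ar} for random Cayley graphs, applied to a cyclic group. The exponent $2/m$ matches the bound of \citet{fmt} on the spectral gap of abelian Cayley graphs of degree $2m$. Neither inequality in the display follows directly from their bound. An estimator may weight its moment conditions with either sign, so the right inequality has to cover signed weights. For the left inequality, each generator of a cycle of length $T$ uses up two horizons, $k$ and $T-k$, so a direct transfer would give only $T^{-4/m}$. The proof addresses both points.

\subsection{Short Horizons}

Common trends is often easiest to defend over short spans. The next result shows what such assumptions deliver on their own.

\begin{theorem}\label{thm:short}
Let $1\le K\le T/2$, $n=\lfloor T/K\rfloor$, $q=\lceil T/K\rceil$, and $S=\{1,\ldots,K\}$.
\begin{enumerate}
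\item[(a)] There is a distribution of $(D,U)$ with nondecreasing treatment paths and the following two properties. Within every window $\{t,\ldots,t+K\}$, the vector of changes in $U$ is independent of the vector of changes in $D$. Yet
\[
\beta_{\FE}-\theta\ge\cos(\pi/n)\,\sigma_U/\sigma_D,\qquad\sigma_U>0.
\]
\item[(b)] The worst-case efficiency satisfies
\[
\frac{4}{\sin^{-2}\{\pi/(2q)\}+165}\le1-\overline b(S)^2\le\sin^2(\pi/n).
\]
Hence $1-\overline b(S)^2=\{1+o(1)\}(\pi K/T)^2$ as $K/T\to0$.
\end{enumerate}
\end{theorem}

The example has a simple form. A reform takes place every $K$ periods, and each unit has two independent binary traits. At odd-numbered reforms, the first trait determines whether the treatment rises, while the second shifts the baseline outcome. At even-numbered reforms, the traits exchange roles. A short window contains at most one reform and looks like a randomized experiment. Over longer spans, both traits accumulate in both variables. The reform sizes come from the extreme eigenvectors of a path, and the constant $\cos(\pi/n)$ is the one that appears for the fastest mixing Markov chain on a path \citep{bdsx}.

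The diagnostics of \citet{ishimaru} split a window of length $k$ in two and regress the outcome change over one part on the treatment changes over both. With constant effects, the example gives a zero population coefficient on the nonconcurrent change for every $k\le K$ and every split. The first $K$ FD coefficients also all equal $\tau$. Such evidence supports the short-horizon estimates, but when $K/T$ is small it offers almost no guarantee about TWFE.

\subsubsection*{Remarks}

Let $\cL_S$ be the linear span of the matrices $a_{kt}a_{kt}'$ with $k\in S$. Every upper bound on bias in this section comes from choosing $L\in\cL_S$ in the inequality
\begin{equation}
|E[R'U]|\le|E[R'LU]|+\|(M-L)R\|\,\sigma_U,\label{eq:split}
\end{equation}
which follows from $R=LR+(M-L)R$. This has three consequences.

First, the bounds tolerate violations at the retained horizons. With the set $S$ constructed for Theorem \ref{thm:exact}(b), and with no common trends assumption at all,
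\[
|\beta_{\FE}-\theta|\le\frac{\left|\sum_{k\in S}\sum_{t}Cov(\Delta_kU_t,\Delta_kD_t)\right|}{(m+1)\sigma_D^2}+\sqrt{v(T,m)}\,\frac{\sigma_U}{\sigma_D}.
\]

Second, good sets are easy to find. For odd $T$ and even $m$, draw $m/2$ of the pairs $\{k,T-k\}$ at random and set $L=L_S/(m+1)$. By Lemma \ref{lem:random} and Markov's inequality, $\|(M-L)R\|^2\le2v(T,m)\sigma_D^2$ with probability at least one half. The treatment data reveal whether a draw has succeeded.

Third, the upper bounds on bias extend to covariates. Let $R$ be the residual from the TWFE regression of the treatment on time-varying covariates $W_t$ and on time-invariant covariates $C$ interacted with periods. As in \citet{ishimaru}, suppose that $E[\Delta_kD_t\mid\Delta_kW_t,C]$ is linear, with a coefficient on $\Delta_kW_t$ common to all $(k,t)$. Then $\Delta_kR_t=\Delta_kD_t-E[\Delta_kD_t\mid\Delta_kW_t,C]$. If common trends holds on $S$ conditional on $(\Delta_kW_t,C)$, the first term on the right of \eqref{eq:split} is again zero.

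\section{Illustration}\label{sec:ill}

Particular designs can be much more favorable than the worst case. Staggered adoption at a constant rate is one example.

\begin{theorem}\label{thm:stag}
Let $D_t=1\{t>G\}$, with $G$ uniform on $\{1,\ldots,T\}$, and let $|S|=m\ge1$.
\begin{enumerate}
\item[(a)] If $h=T/(m+1)$ is an integer and $S=\{h,2h,\ldots,mh\}$, then $b(P,S)<1/(m+1)$.
\item[(b)] For every $S$, $b(P,S)^2\ge\{T^2/(2m+1)^2-1\}/(T^2-1)$.
\item[(c)] If $S=\{1,\ldots,m\}$ and $\ell=T-2m\ge1$, then $b(P,S)^2\ge(\ell^3-\ell)/(T^3-T)$.
\end{enumerate}
\end{theorem}

Evenly spaced horizons bring $b$ down at rate $1/m$, compared with $1/\sqrt m$ in the worst design. In long panels no other choice improves on this rate. The $m$ shortest horizons, in contrast, leave $b$ close to one when $m/T$ is small.

Table \ref{tab} evaluates the formulas at $T=41$. This is the length of the minimum wage panel in \citet{ishimaru}, where diagnostics are reported for even horizons up to ten. The entries are theoretical values and use no data from that study. Even at this moderate $T$, two well-chosen horizons give a better worst-case guarantee than the ten shortest.

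\begin{table}[ht]
\centering
\caption{The Cost of Keeping $m$ Horizons When $T=41$}\label{tab}
\medskip
\begin{tabular}{lccccc}
\hline
 & $m=2$ & $m=4$ & $m=6$ & $m=8$ & $m=10$\\
\hline
\multicolumn{6}{l}{\textbf{Panel A. Best horizons, worst design}}\\
Relative bias $b$ & 0.56 & 0.42 & 0.35 & 0.30 & 0.26\\
Variance ratio & 1.46 & 1.22 & 1.14 & 1.10 & 1.07\\
\hline
\multicolumn{6}{l}{\textbf{Panel B. Shortest horizons, worst design}}\\
Relative bias $b$, at least & 0.98 & 0.95 & 0.86 & 0.80 & 0.70\\
Variance ratio, at least & 40.8 & 10.4 & 4.00 & 2.89 & 2.00\\
\hline
\multicolumn{6}{l}{\textbf{Panel C. Shortest horizons, uniform staggered adoption}}\\
Relative bias $b$, at least & 0.85 & 0.72 & 0.59 & 0.47 & 0.36\\
\hline
\end{tabular}

\smallskip
\parbox{0.85\textwidth}{\footnotesize Note: The panels use Theorems \ref{thm:exact}, \ref{thm:short}, and \ref{thm:stag}, respectively. The variance ratio is $1/(1-b^2)$ and refers to the textbook benchmark. Lower bounds are rounded down.}
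\end{table}

\section{Conclusion}

Removing the bias of TWFE in every design requires common trends at every horizon. Limiting the bias to a given fraction of its no-assumption bound requires only a bounded number of horizons, provided they are matched to the design. With constant effects and i.i.d.\ normal errors, the same horizons recover most of the precision of TWFE. The reach of the assumptions cannot be reduced in the same way: a guarantee for all designs needs some horizons whose length is comparable to the panel. A researcher who wishes to report TWFE should therefore examine a few long horizons. One who trusts only short horizons should use an estimator confined to them, and may have to accept a large loss of precision.

\appendix
\numberwithin{equation}{section}
\section{Proofs of Results}\label{sec:proofs}

Write $A\preceq B$ when $B-A$ is positive semidefinite. Each $L_k$ is the Laplacian of a disjoint union of paths, so $0\preceq L_k\preceq4M$. The smallest nonzero Laplacian eigenvalue of a path on $q$ vertices is $4\sin^2\{\pi/(2q)\}\ge4/q^2$.

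Let $\Gamma$ be the cyclic shift on $\mathbb{R}^T$, and put $\Lambda_k=2I-\Gamma^k-\Gamma^{-k}$. Then $\Lambda_0=0$ and $\Lambda_k=L_k+L_{T-k}$ for $1\le k\le T-1$. The Fourier basis diagonalizes $M$ and every $\Lambda_k$. All of them vanish at frequency $0$. At frequency $j\in\{1,\ldots,T-1\}$, $M$ has eigenvalue $1$ and $\Lambda_k$ has eigenvalue $2-c_j(k)$, where
\[
c_j(k)=2\cos(2\pi jk/T),\qquad c_j(k)^2=2+c_{2j}(k).
\]
The symbol $E_*$ denotes expectation over a random choice of horizons.

\begin{lemma}\label{lem:random}
Let $m=2r$ with $2\le m\le T-1$.
\begin{enumerate}
\item[(a)] For odd $T$, draw $k_1,\ldots,k_r$ uniformly without replacement from $\{1,\ldots,(T-1)/2\}$. Let $S=\bigcup_i\{k_i,T-k_i\}$ and $L=L_S/(m+1)$. Then $E_*(M-L)^2=v(T,m)M$.
\item[(b)] For even $T$, there are a random set $S$ with $|S|\le m$ and a random $L\in\cL_S$ such that $E_*(M-L)^2\preceq M/(m+1)$.
\end{enumerate}
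\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:random}:}
In both cases take $L=\sum_{i=1}^r\Lambda_{k_i}/(m+1)$. At frequency $j\ne0$, the eigenvalue of $M-L$ is $X_j/(m+1)$, where $X_j=1+\sum_ic_j(k_i)$.

(a) Let $n=(T-1)/2$. For $j\not\equiv0$ modulo $T$, we have $\sum_{k=1}^nc_j(k)=-1$. Since $T$ is odd, also $2j\not\equiv0$. Therefore
\[
\sum_{k=1}^nc_j(k)^2=2n-1,\qquad\sum_{k\ne k'}c_j(k)c_j(k')=1-(2n-1)=-2(n-1).
\]
It follows that
\[
E_*X_j^2=1-\frac{2r}{n}+\frac{r(2n-1)}{n}-\frac{2r(r-1)}{n}=(2r+1)\left(1-\frac rn\right)=(m+1)^2\,v(T,m).
\]
This value is the same for every $j\ne0$, which proves the claim.

(b) Draw the $k_i$ independently, with $k_i$ uniform on the elements of $\{0,\ldots,T-1\}$ that have the same parity as $i$. Let $S$ collect $k_i$ and $T-k_i$ for the nonzero draws. Then $c_{T/2}(k_i)=2(-1)^i$, and $E_*c_j(k_i)=0$ for $j\not\equiv0,T/2$. Note that $\sum_{i=1}^r(-1)^i\in\{0,-1\}$. Hence $X_{T/2}^2=1$. For any other $j\ne0$, independence gives $E_*X_j^2=1+2r+\sum_iE_*c_{2j}(k_i)$. Because $2j\not\equiv0$, the last sum is either zero or $2\sum_i(-1)^i\le0$. Thus $E_*X_j^2\le m+1$ for all $j\ne0$.\done

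\begin{lemma}\label{lem:residue}
Let $1\le n\le T/2$ and $q=\lceil T/n\rceil$. For $x\in\mathbb{R}^T$ and $a\in\Z_n$, let $g(a)$ be the mean of $x_t$ over the periods $t\equiv a$ modulo $n$. Let $\overline g=n^{-1}\sum_ag(a)$. Then
\begin{align}
x'Mx&\le\frac{x'L_nx}{4\sin^2\{\pi/(2q)\}}+q\sum_{a}\{g(a)-\overline g\}^2,\label{eq:res1}\\
q\sum_{a}\{g(a+k)-g(a)\}^2&\le27\,x'(L_k+2L_n)x\qquad\text{for }1\le k<n.\label{eq:res2}
\end{align}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:residue}:}
Each residue class has $q$ or $q-1$ elements, and at least two. Let $z_t=x_t-g(t\bmod n)$, which sums to zero on each class. Then
\[
x'Mx\le|x-\overline g\one|^2\le|z|^2+q\sum_a\{g(a)-\overline g\}^2.
\]
The matrix $L_n$ acts as a path Laplacian on each class, and $z'L_nz=x'L_nx$. The eigenvalue bound for paths gives \eqref{eq:res1}.

For \eqref{eq:res2}, let $F_k(a)$ be the sum of $(\Delta_kx_t)^2$ over $t\equiv a$ with $t\le T-k$, and define $F_n(a)$ in the same way. By the Cauchy--Schwarz inequality, $z_t^2\le qF_n(a)$ for every $t\equiv a$. Let $I_a=\{t\equiv a:1\le t\le T-k\}$. Since $k<n$, the set $I_a$ omits at most one element of class $a$, and $I_a+k$ omits at most one element of class $a+k$. In particular, $|I_a|\ge\max\{1,q-2\}\ge q/3$. Now
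\[
|I_a|\{g(a+k)-g(a)\}=\sum_{t\in I_a}\Delta_kx_t-\sum_{t\in I_a+k}z_t+\sum_{t\in I_a}z_t.
\]
Each of the last two sums is either zero or the negative of the omitted value of $z$. Hence
\[
(q/3)^2\{g(a+k)-g(a)\}^2\le3q\{F_k(a)+F_n(a+k)+F_n(a)\}.
\]
Summing over $a$ gives \eqref{eq:res2}.\done

\noindent\textbf{Proof of Theorem \ref{thm:num}:}
Write $v=v(T,m)$. By Lemma \ref{lem:random}(a), $E_*\|(M-L)R\|^2=v\|R\|^2$. Since $MR=R$, some realization of $S$ satisfies
\begin{equation}
\|R-Q\|^2\le v\|R\|^2,\qquad Q=L_SR/(m+1).\label{eq:good}
\end{equation}
Let $\phi$ be the angle between $R$ and $Q$ in the inner product $E[R'Q]$. As $v<1$, \eqref{eq:good} implies $E[R'Q]>0$ and $\sin^2\phi\le v$. Let $Q^\perp$ be the component of $Q$ orthogonal to $R$. The vector $Q$ is two-way demeaned and $\varepsilon$ is orthogonal to $R$, so
\begin{equation}
|\beta_S-\beta_{\FE}|=\frac{|E[\varepsilon'Q^\perp]|}{E[R'Q]}\le\tan\phi\;\frac{\sigma_\varepsilon}{\sigma_D}.\label{eq:tan}
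\end{equation}
Finally, $\tan^2\phi\le v/(1-v)=(T-1-m)/(mT)$.

For sharpness, let $D=\xi e_T$ with $\xi$ binary and nonconstant, and take any $S$ with $|S|=m$. Let $B=\{T\}\cup\{T-k:k\in S\}$, with indicator vector $\one_B$. Then
\begin{equation}
R=(\xi-E[\xi])\left(e_T-\frac{\one}{T}\right),\qquad Q=\frac{L_SR}{m+1}=(\xi-E[\xi])\left(e_T-\frac{\one_B}{m+1}\right).\label{eq:last}
\end{equation}
Here $E[R'Q]=\|Q\|^2=Var(\xi)\,m/(m+1)$ and $\|R\|^2=Var(\xi)(T-1)/T$. Thus $\cos^2\phi=mT/\{(m+1)(T-1)\}=1-v$. The outcome $Y=Q^\perp$ has $\varepsilon=Q^\perp$ and gives equality in \eqref{eq:tan}, and hence in \eqref{eq:num}. It has $\sigma_\varepsilon>0$ whenever $m<T-1$.\done

\noindent\textbf{Proof of Theorem \ref{thm:dual}:}
(a) By the definition of conditional expectation, Assumption \ref{a:CT} holds if and only if $U$ is orthogonal to $\cH_S$. Let $Q^*$ be the projection of $R$ on $\cH_S$. The vector $R$ and all elements of $\cH_S$ have mean zero and coordinates that sum to zero. Under Assumption \ref{a:CT},
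\[
|E[R'U]|=\left|E\left[(R-Q^*)'M(U-E[U])\right]\right|\le\|R-Q^*\|\,\sigma_U.
\]
If $R\ne Q^*$, then $U=R-Q^*$ is admissible and gives equality. If $R=Q^*$, then $b=0$, which independent noise attains.

(b) By (a), $\|Q^*\|^2=(1-b^2)\sigma_D^2$. Starting from the benchmark, consider the submodel
\[
\tau_\eta=\tau+\eta,\qquad U_\eta=U-\eta(D-Q^*).
\]
The vector $D-R$ is a sum of a unit effect and period effects, so it is orthogonal to $\cH_S$. So are $R-Q^*$ and $U$. Hence $U_\eta$ satisfies Assumption \ref{a:CT}, and the observed outcome is $Y+\eta Q^*$. If $b=1$, then $Q^*=0$ and all values of $\eta$ are observationally equivalent.

Suppose $b<1$. The distribution of $(D,\one'Y)$ does not depend on $\eta$. Given these variables, $MY$ is normal with mean $\tau MD+M\mu+\eta Q^*$ and covariance $\sigma^2M$. The submodel is therefore differentiable in quadratic mean, with Fisher information $\|Q^*\|^2/\sigma^2$. By the convolution theorem \citep[Theorem 8.8]{vdv}, the limit distribution of a regular estimator has variance at least the inverse information. This equals $V_{\FE}/(1-b^2)$.

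Conversely, let $Q$ be a finite sum of the vectors that generate $\cH_S$, with $E[Q'R]\ne0$. Use $Q$, demeaned across units, as an instrument for $D$. At the benchmark, the estimation error is $\sigma\sum_i(Q_i-\overline Q)'Z_i/\sum_i(Q_i-\overline Q)'D_i$. Its asymptotic variance is
\begin{equation}
\sigma^2\|Q\|^2/(E[Q'R])^2,\label{eq:iv}
\end{equation}
which tends to $\sigma^2/\|Q^*\|^2$ as $Q\to Q^*$.\done

Two consequences of Theorem \ref{thm:dual}(a) are used below. If $L\in\cL_S$, then $LR\in\cH_S$, so
\begin{equation}
b(P,S)\le\|(M-L)R\|/\|R\|.\label{eq:lin}
\end{equation}
If also $M\preceq L\preceq\kappa M$, applying \eqref{eq:lin} to $2L/(\kappa+1)$ gives $\overline b(S)\le(\kappa-1)/(\kappa+1)$. Therefore
\begin{equation}
1-\overline b(S)^2\ge\frac{4\kappa}{(\kappa+1)^2}\ge\frac{4}{\kappa+3}\ge\frac1\kappa.\label{eq:kappa}
\end{equation}

\noindent\textbf{Proof of Theorem \ref{thm:exact}:}
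(a) Only differences that end in period $T$ vary across units. Hence $\cH_S$ consists of the vectors $(\xi-E[\xi])w$, where $w$ sums to zero and is supported on $B=\{T\}\cup\{T-k:k\in S\}$. The vector $Q$ in \eqref{eq:last} has this form, and $R-Q$ has equal coordinates on $B$. So $Q$ is the projection of $R$, and $1-b^2=\|Q\|^2/\|R\|^2=1-v(T,m)$. This calculation does not use the parity of $T$ or $m$.

(b) The argument for \eqref{eq:good} applies unchanged to population means. With \eqref{eq:lin}, it gives $b(P,S)^2\le v(T,m)$, and part (a) shows that this bound is attained. The pooled FD estimator uses the instrument $Q$ in \eqref{eq:good}. By \eqref{eq:iv}, its asymptotic variance is
\[
\frac{V_{\FE}}{\cos^2\phi}\le\frac{V_{\FE}}{1-v(T,m)}=\left(1+\frac1m\right)\left(1-\frac1T\right)V_{\FE}.
\]

(c) The lower bound is part (a). By Lemma \ref{lem:random}(b), some realization has $\|(M-L)R\|^2\le\|R\|^2/(m+1)$. Apply \eqref{eq:lin}, and enlarge $S$ to $m$ elements if necessary.\done

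\noindent\textbf{Proof of Theorem \ref{thm:fixed}:}
Steps 1 and 2 prove the right inequality, and Step 3 proves the left.

\emph{Step 1: A confounded design for a given list.} Fix $S$ with $|S|=m$. Let $\mathcal{F}$ be the space of functions $\lambda(j)=\sum_{k\in S}\gamma_k\{1-\cos(2\pi jk/T)\}$ on $\Z_T$, with arbitrary real $\gamma_k$. Define
\[
\rho=\min_{\lambda\in\mathcal{F}}\max_{j\ne0}|1-\lambda(j)|\in[0,1].
\]
I claim that $\overline b(S)\ge\rho$. Assume $\rho>0$. By duality between the $\ell_\infty$ and $\ell_1$ norms, there are $\nu_1,\ldots,\nu_{T-1}$ with
\[
\sum_j|\nu_j|=1,\qquad\sum_j\nu_j=\rho,\qquad\sum_j\nu_j\lambda(j)=0\ \text{ for all }\lambda\in\mathcal{F}.
\]
Let $\psi_{jt}=\xi_j\cos(2\pi jt/T)+\zeta_j\sin(2\pi jt/T)$, where all $\xi_j$ and $\zeta_j$ are independent standard normals. Set
\[
D_t=\sum_j|\nu_j|^{1/2}\psi_{jt},\qquad U_t=\sum_j\mathrm{sign}(\nu_j)|\nu_j|^{1/2}\psi_{jt}.
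\]
For $k\in S$, $Cov(\Delta_kU_t,\Delta_kD_t)=2\sum_j\nu_j\{1-\cos(2\pi jk/T)\}=0$. Joint normality then gives Assumption \ref{a:CT}. Both paths are already two-way demeaned, with $\sigma_D^2=\sigma_U^2=T$ and $E[R'U]=T\rho$. This proves the claim, so $1-\overline b(S)^2\le2(1-\rho)$.

\emph{Step 2: A bound on $1-\rho$.} Let $\mathcal{V}$ be the real span of the functions $\cos(2\pi xk/T)$ and $\sin(2\pi xk/T)$ of $x\in\Z_T$, for $k\in S$, with the supremum norm. The translations $(\Theta_jf)(x)=f(x+j)$ are isometries of $\mathcal{V}$, and $\Theta_j\Theta_l=\Theta_{j+l}$. In this step, $\|\cdot\|$ is the induced operator norm.

The space $\mathcal{V}$ is a direct sum of at most $m$ invariant subspaces, one for each pair $\{k,T-k\}$ that meets $S$. On each of them, $\Theta_j=\cos(2\pi jk/T)I+\sin(2\pi jk/T)J_k$ for an operator $J_k$ that does not depend on $j$. So the $\Theta_j$ lie in a real vector space of dimension at most $2m$, and the $\Theta_j-\Theta_{-j}$ lie in one of dimension at most $m$.

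Let $\delta=\min_{j\ne0}\|\Theta_j-I\|\le2$. I show that
\begin{equation}
\delta\le100\,T^{-1/m}.\label{eq:delta}
\end{equation}
Assume $\delta>0$. By comparing volumes, the unit ball of a $d$-dimensional normed space contains at most $(1+2/s)^d$ points at pairwise distances of at least $s$. Take a maximal subset of $\{\Theta_j\}$ with pairwise distances of at least $1/2$. It has at most $25^m$ elements, so one of them is within $1/2$ of at least $T/25^m$ translations. Multiplying by its inverse shows that
\[
\mathcal{N}=\{j:\|\Theta_j-I\|\le1/2\}\quad\text{satisfies}\quad|\mathcal{N}|\ge T/25^m.
\]
For distinct $j,l\in\mathcal{N}$,
\[
(\Theta_j-\Theta_{-j})-(\Theta_l-\Theta_{-l})=2(\Theta_j-\Theta_l)+(\Theta_j-\Theta_l)(\Theta_{-j-l}-I).
\]
Since $\|\Theta_{-j-l}-I\|\le1$, the right side has norm at least $\|\Theta_j-\Theta_l\|\ge\delta$. Also $\|\Theta_j-\Theta_{-j}\|\le1$ for $j\in\mathcal{N}$. The volume bound in dimension $m$ now gives $|\mathcal{N}|\le(1+2/\delta)^m\le(4/\delta)^m$. This proves \eqref{eq:delta}.

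Let $\lambda$ attain the minimum that defines $\rho$. Then $\lambda(0)=0$ and $0\le\lambda\le2$. Subtracting from $\lambda$ its mean over $\Z_T$ gives an even function $f\in\mathcal{V}$ with $|f|\le2$. Let $j\ne0$ attain $\delta$. The operator $\Theta_j+\Theta_{-j}-2I=\Theta_{-j}(\Theta_j-I)^2$ has norm at most $\delta^2$, so
\[
2(1-\rho)\le2\lambda(j)=f(j)+f(-j)-2f(0)\le2\delta^2\le20000\,T^{-2/m}.
\]

\emph{Step 3: A list that attains the rate.} For $m=1$, take $S=\{1\}$. Then $M\preceq(T^2/4)L_1\preceq T^2M$, and \eqref{eq:kappa} applies. For $T=3$ and $m=2$, all horizons are kept and $\overline b(S)=0$.

Now let $T\ge4$ and $m\ge2$, and put $y=\min\{T^{1-1/m},T/2\}\ge2$. By Bertrand's postulate there is a prime $n$ with $y/2\le n\le y$. Set $r=m-1$, $q=\lceil T/n\rceil$, and $s=n^{-1/r}/10$. Then
\[
q\le2\max\{T^{1/m},2\}+1\le5T^{1/m},\qquad s^{-2}\le100\,T^{2/m}.
\]
Draw $k_1,\ldots,k_r$ independently and uniformly from $\{1,\ldots,n-1\}$. Fix a nonzero $j\in\Z_n$, and let $u_{ij}$ be the distance from $jk_i/n$ to the nearest integer. Since $n$ is prime, $jk_i$ is uniform on the nonzero residues. Hence
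\[
E_*\exp(-u_{ij}^2/s^2)\le\frac{1}{n-1}\sum_{w\in\Z\setminus\{0\}}\exp\{-w^2/(ns)^2\}\le\frac{\sqrt\pi\,ns}{n-1}\le2\sqrt\pi\,s.
\]
By Markov's inequality, the event $\sum_iu_{ij}^2\le rs^2$ has probability at most $(2e\sqrt\pi\,s)^r<1/n$. So some choice of the $k_i$ has $\sum_iu_{ij}^2>rs^2$ for all $j\ne0$. Fix that choice. Because $4\sin^2(\pi jk_i/n)\ge16u_{ij}^2$, Fourier expansion on $\Z_n$ gives, for every $g:\Z_n\to\mathbb{R}$,
\[
16s^2\sum_a\{g(a)-\overline g\}^2\le\frac1r\sum_{i=1}^r\sum_a\{g(a+k_i)-g(a)\}^2.
\]
Combining this with Lemma \ref{lem:residue} yields
\[
M\preceq\frac{q^2}{4}L_n+\frac{27}{16s^2}\left(\frac1r\sum_{i=1}^rL_{k_i}+2L_n\right)\preceq\left(q^2+\frac{81}{4s^2}\right)M\preceq2050\,T^{2/m}M.
\]
The second matrix in this chain uses at most the $m$ horizons $n,k_1,\ldots,k_r$. The left inequality of the theorem follows from \eqref{eq:kappa}.

\emph{Step 4: The number of horizons.} If $\overline b(S)\le\epsilon$, then $S$ is nonempty and $1-\epsilon^2\le20000\,T^{-2/|S|}$. This gives the lower bound with $c_\epsilon=2/\log\{20000/(1-\epsilon^2)\}$.

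For the upper bound, let $r=\lceil2\epsilon^{-2}\log(2T)\rceil$. Draw $k_1,\ldots,k_r$ independently and uniformly from $\{0,\ldots,T-1\}$, and set $L=\sum_i\Lambda_{k_i}/(2r)$. At each frequency $j\ne0$, the eigenvalue of $M-L$ is an average of $r$ independent mean-zero variables in $[-1,1]$. By Hoeffding's inequality, its absolute value exceeds $\epsilon$ with probability at most $2\exp(-r\epsilon^2/2)\le1/T$. Some draw therefore keeps all $T-1$ of these eigenvalues in $[-\epsilon,\epsilon]$. It uses at most $2r$ horizons, and \eqref{eq:lin} completes the proof.\done

\noindent\textbf{Proof of Theorem \ref{thm:short}:}
(a) Divide the periods into $n\ge2$ consecutive blocks. The first $n-1$ have length $K$, and the last has length $K+p$, where $p=T-nK$. Let $\omega=\pi/(2n)$. Define vectors $x,y\in\mathbb{R}^T$ that take on block $j$ the values
\[
x^{(j)}=-\cos\{(2j-1)\omega\},\qquad y^{(j)}=(-1)^j\tan\omega\,\sin\{(2j-1)\omega\}.
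\]
For $1\le j<n$,
\[
x^{(j+1)}-x^{(j)}=2\sin(2j\omega)\sin\omega>0,\qquad y^{(j+1)}-y^{(j)}=(-1)^{j+1}\left(x^{(j+1)}-x^{(j)}\right).
\]
Hence $A=(x+y)/2$ and $B=(x-y)/2$ are nondecreasing. The vector $A$ changes only after odd blocks, and $B$ changes only after even blocks. With $\zeta_1,\zeta_2$ independent Bernoulli$(1/2)$ variables, set
\[
D=\zeta_1A+\zeta_2B,\qquad U=(\zeta_2-\tfrac12)A+(\zeta_1-\tfrac12)B.
\]
A window $\{t,\ldots,t+K\}$ crosses at most one block boundary. Within it, the changes in $D$ depend on at most one of $\zeta_1,\zeta_2$, and the changes in $U$ depend at most on the other. This gives the independence claim.

Direct calculation gives $E[R'U]=(x'Mx-y'My)/8$ and $\sigma_D^2=\sigma_U^2=(x'Mx+y'My)/8$. By symmetry, $\sum_jx^{(j)}=0$. Also $\sum_jy^{(j)}=0$, because the identity
\[
2\cos\omega\,\sin\{(2j-1)\omega\}=\sin(2j\omega)+\sin\{2(j-1)\omega\}
\]
makes the alternating sum telescope. The sums over $j$ of $\cos^2\{(2j-1)\omega\}$ and of $\sin^2\{(2j-1)\omega\}$ both equal $n/2$. Accounting for the $p$ extra periods,
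\[
x'Mx=\frac{Kn}{2}+p\left(1-\frac pT\right)\cos^2\omega,\qquad y'My=\tan^2\omega\left\{\frac{Kn}{2}+p\left(1-\frac pT\right)\sin^2\omega\right\}.
\]
Since $\omega\le\pi/4$, we have $y'My\le\tan^2\omega\;x'Mx$. Therefore
\[
\frac{E[R'U]}{\sigma_D\sigma_U}\ge\frac{1-\tan^2\omega}{1+\tan^2\omega}=\cos(\pi/n).
\]

(b) The distribution in (a) satisfies Assumption \ref{a:CT}, which gives the right inequality. For the left inequality, apply Lemma \ref{lem:residue} with modulus $K$, together with the identity
\[
\sum_{a\in\Z_K}\{g(a)-\overline g\}^2=\frac{1}{2K}\sum_{k=1}^{K-1}\sum_{a\in\Z_K}\{g(a+k)-g(a)\}^2.
\]
The result is
\[
M\preceq\frac{L_K}{4\sin^2\{\pi/(2q)\}}+\frac{27}{2K}\sum_{k=1}^{K-1}(L_k+2L_K)\preceq\left[\sin^{-2}\{\pi/(2q)\}+162\right]M.
\]
Now use the bound $4/(\kappa+3)$ in \eqref{eq:kappa}. As $K/T\to0$, both $n$ and $q$ are asymptotic to $T/K$, so both bounds are asymptotic to $(\pi K/T)^2$.\done

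\noindent\textbf{Proof of Theorem \ref{thm:stag}:}
Let $X_t=(G-t)\bmod T$, which is uniform on $\{0,\ldots,T-1\}$. Two-way demeaning gives $R_t=\{X_t-(T-1)/2\}/T$, so $E[R_t^2]=(T^3-T)/(12T^3)$ for every $t$.

(a) The horizons in $S$ link all pairs of periods within each residue class modulo $h$. With $L=L_S/(m+1)$, the $t$th coordinate of $(M-L)R$ is the average of $R$ over the class of $t$. This average has mean zero and equals $(X_t\bmod h)/T$ plus a constant. Its variance is $(h^2-1)/(12T^2)$. By \eqref{eq:lin}, $b^2\le(h^2-1)/(T^2-1)<1/(m+1)^2$.

(b) For $Q\in\cH_S$, the coordinate $Q_t$ is a function of the differences $D_s-D_t$ with $|s-t|\in S$. These involve at most $2m+1$ periods. Restricted to them, a staggered path takes at most $2m+2$ forms, and the two constant forms give the same differences. So $Q_t$ is constant on each cell of a partition of the values of $X_t$ into at most $2m+1$ cells.

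Any $\ell$ distinct integers have a sum of squared deviations from their mean of at least $(\ell^3-\ell)/12$. If the cells have sizes $\ell_c$, then by convexity
\[
E[(R_t-Q_t)^2]\ge\frac{\sum_c(\ell_c^3-\ell_c)}{12T^3}\ge\frac{T^3/(2m+1)^2-T}{12T^3}.
\]
Sum over $t$ and apply Theorem \ref{thm:dual}(a).

(c) If $m\le X_t\le T-m-1$, then $G\ge t+m$ or $G<t-m$. In either case, $D_s=D_t$ whenever $|s-t|\le m$. So $Q_t$ is constant on $\ell=T-2m$ values of $X_t$, and $E[(R_t-Q_t)^2]\ge(\ell^3-\ell)/(12T^3)$. Summing over $t$ and applying Theorem \ref{thm:dual}(a) completes the proof.\done

\end{document}
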